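\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Query}{\mathrm{Query}}

\title{A(DP)$^2$NC: Asynchronous Decentralized Learning with\\
Differential Privacy and an Optimal Curvature Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning keeps data local, and differential privacy limits what
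the exchanged messages reveal. For smooth non-convex losses, Xu, Zhang and Wang
showed that their asynchronous method A(DP)$^2$SGD reaches gradient norm
$a^{1/2}$, where $a\approx\sqrt d/(N\epsilon)$ for $N$ records in dimension
$d$. This guarantee allows the output to be a strict saddle point. Even with a
trusted curator, the best polynomial-time guarantee obtained since is gradient
norm $a^{2/3}$ with Hessian eigenvalues at least $-a^{1/3}$.
We give a decentralized algorithm with negative-curvature steps, A(DP)$^2$NC,
which up to logarithmic factors attains gradient norm $a^{2/3}$ and Hessian
eigenvalues at least $-a^{2/5}$ at the same point. The curvature bound needs
only the average loss to have a Lipschitz Hessian, and only near the output.
Accuracy and privacy do not depend on delays or on data heterogeneity. We also
prove that the exponent $2/5$ is optimal for $d\gtrsim(N\epsilon)^{3/4}$ among
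all algorithms that evaluate the losses at polynomially many models and keep
those models private.
\end{abstract}

\section{Introduction}
Suppose that worker $k\in[K]$ holds a dataset $D^{(k)}$ of $n_k$ records. The
workers have no server and wish to solve
\begin{equation}
\min_{\w\in\R^d}F(\w):=\sum_{k=1}^Kp_kF_k(\w),\qquad
F_k(\w):=\frac1{n_k}\sum_{\xi\in D^{(k)}}f(\w;\xi),
\end{equation}
where $p_k>0$, $\sum_kp_k=1$, and $f$ need not be convex. We write
$N=\min_kn_k/p_k$. For uniform weights, $N$ is $K$ times the size of the
smallest dataset. In this section and the next, $a$ stands for
$\sqrt{d\log(1/\delta)}/(N\epsilon)$, and rates omit logarithms and constants
of the loss.

Xu, Zhang and Wang~\cite{xu} added Gaussian noise to asynchronous decentralized
SGD~\cite{lian}. Their utility and privacy theorems combine to give
$\E\|\nabla F\|^2\lesssim a$ \cite[Proposition~2]{xu}. There are two ways to
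strengthen this conclusion. One is to make the gradient smaller; with a trusted
curator, the squared norm can be reduced to $a^{4/3}$ \cite{arora,tran,murata}.
The other is to exclude saddle points by bounding the smallest eigenvalue of
the Hessian. The strongest existing private results tie that eigenvalue to the
square root of the gradient tolerance, and so reach $-a^{1/3}$ in polynomial
time~\cite{liu}.

We determine how much negative curvature privacy forces a learner with private
iterates to accept. Our contributions are as follows.
\begin{itemize}
\item We prove the guarantee $\|\nabla F\|\lesssim a^{2/3}$ and
$\nabla^2F\succeq-\tilde O(a^{2/5})\bI$ in the network model of \cite{xu},
against colluding workers (Theorems~\ref{the:utility} and~\ref{the:privacy}).
The gradient exponent equals the known centralized one. The curvature exponent
is, to our knowledge, new even for a trusted curator.
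\item We show that the better curvature costs only logarithmic factors in
gradient accuracy. The reason is that randomly signed curvature steps move the
model diffusively, so few gradient estimates have to be refreshed.
\item We prove a matching lower bound on the curvature for algorithms with
private iterates (Theorem~\ref{the:lower}). It holds even if the gradient
tolerance is relaxed to $a^{1/5}$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Result & Setting & $\|\nabla F\|$ & $-\lambda_{\min}(\nabla^2F)$\\
\midrule
Xu et al.~\cite{xu} & decentralized & $a^{1/2}$ & no bound\\
\cite{arora,tran,murata} & curator & $a^{2/3}$ & no bound\\
Liu et al.~\cite{liu} & curator & $a^{2/3}$ & $a^{1/3}$\\
Lowy et al.~\cite{lowy} & curator, exponential time, bounded region
 & $a\,d^{1/6}$ & $a^{1/2}d^{1/12}$\\
\midrule
Proposition~\ref{prop:pay} & decentralized & $a^{2/3}$ & $a^{2/5}$\\
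Theorem~\ref{the:lower} & lower bound, private iterates & & $a^{2/5}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for non-convex empirical risk. In the range
$d\gtrsim(N\epsilon)^{3/4}$ of our lower bound, $a^{2/5}$ is also at most the
exponential-time curvature bound.}
\end{table}

\section{Related Work}
\subsection{Differential Privacy}
\begin{deff}[$(\epsilon,\delta)$-DP \cite{dwork}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for
every event $S$ whenever $D'$ arises from $D$ by replacing one record.
\end{deff}
A protocol is \emph{private against a coalition} $\mathcal U\subset[K]$ if the
coalition's view satisfies this inequality for records held outside
$\mathcal U$. For our algorithm the view contains the schedule, every message
sent during training, and the data and random variables known to members of
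$\mathcal U$. This is the secret-based model of \cite{decor}. Like \cite{xu},
we compose Gaussian mechanisms through R\'enyi divergence~\cite{mironov}.

\subsection{Differentially Private Distributed Learning}
Later work improved the convergence theory of asynchronous SGD on
graphs~\cite{even} and gave private variance-reduced methods on directed
networks~\cite{zhu}. Pairwise cancelling noise gives the accuracy of a curator
for decentralized averaging~\cite{gopa} and decentralized SGD~\cite{decor}. We
take our aggregation step from these two papers. The non-convex guarantees in
this literature concern the gradient.

For second-order stationarity, the closest results are \cite{liu,lowy}; the
recent paper \cite{difei} obtains the rate of \cite{liu} for minimax problems.
Without privacy, a point with gradient norm $\alpha$ and curvature $-\lambda$
can be found with $\tilde O(\alpha^{-3}+\alpha^{-2}\lambda^{-2}+\lambda^{-5})$
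stochastic queries, and $\Omega(\alpha^{-3}+\lambda^{-5})$ are
needed~\cite{spider,arjevani}. These bounds suggest the exponent $2/5$ but do
not give our theorems. A private method with the middle term would require
$\alpha\lambda\gtrsim a$, which at $\alpha=a^{2/3}$ returns $\lambda=a^{1/3}$.
The lower bound counts samples, whereas a private learner may read all records
exactly.

Our algorithm borrows gradient differences from \cite{spider,arora}, refreshes
triggered by movement from \cite{liu}, randomly signed curvature steps from
\cite{natasha}, and the noisy power method from \cite{hardt}. We analyze the
last through matrix moments, in the manner of \cite{jain}. Our lower bound
draws on chains of hidden directions~\cite{carmon,arjevani}, the uniform
negative curvature of Gaussian landscapes~\cite{subag}, and tracing
attacks~\cite{buv,trace}.

\section{A(DP)$^2$NC Algorithm}
The workers are the nodes of a connected undirected graph. They access the data
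through one operation, $\Query(h,s,\sigma)$, where $h$ is a vector- or
scalar-valued function of a record with $\|h\|\le s$. Worker $k$ carries out
these steps at its own pace:
\begin{itemize}
\item \textbf{Compute}: evaluate $(p_k/n_k)\sum_{\xi\in D^{(k)}}h(\xi)$,
processing $B$ records per activation.
\item \textbf{Mask}: add $\sigma\mathbf n_k$, where
$\mathbf n_k=K^{-1/2}\zeta_k+K^{1/2}\sum_{l\sim k}\zeta_{kl}$. The $\zeta$'s
are standard Gaussians, fresh for each query and independent except that
$\zeta_{kl}=-\zeta_{lk}$. Neighbors share the $\zeta_{kl}$ privately before
training.
\item \textbf{Relay}: whenever a link is used, pass on the masked values known
so far.
\item \textbf{Sum}: add the $K$ masked values once they have all arrived.
\end{itemize}
Every worker obtains the weighted mean of $h$ plus the same
$\mathcal N(0,\sigma^2\bI)$ noise. We call $s^2/\sigma^2$ the \emph{cost} of
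the query.

Let $G,L,\Delta$ be as in Assumption~\ref{assum:loss} below. The other inputs
are tolerances $\alpha\in(0,G]$ and $\lambda\in(0,L]$, a number $M>0$, and a
failure probability $\beta\in(0,1/2)$. Throughout, $c$ and $C$ denote positive
absolute constants that may change between occurrences. For a large absolute
constant $C_0$, put
\begin{gather*}
\Gamma=\frac{G^2}{\alpha^2}+\frac{\Delta LG}{\alpha^3}
+\frac{L^2}{\lambda^2}+\frac{\Delta L^2M^2}{\lambda^5},\qquad
\Lambda=\Big\lceil C_0\log\frac{d\Gamma}{\beta}\Big\rceil,\qquad
W=2048\Lambda\alpha^2\Gamma,\\
J=\Big\lceil\log_2\frac{8G}{\alpha}\Big\rceil,\qquad
R_i=\frac{2^i\alpha}{8L}\quad(0\le i\le J),\qquad
r=\frac{\lambda}{2M},\qquad m=\Big\lceil\frac{\Lambda^2L}{\lambda}\Big\rceil,\\
\sigma_1=\frac{\alpha}{16\Lambda^{3/2}\sqrt d},\qquad
\sigma_2=\frac{L}{10\sqrt{dm}},\qquad
\sigma_3=\frac{\lambda}{4\sqrt\Lambda},\qquad
r_0=\frac{\sigma_2}{10M\sqrt m}.
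\end{gather*}

A \emph{trial} at $\w$ looks for a direction of negative curvature. It draws a
uniform unit vector $\q$ and repeats the following update $m$ times,
normalizing $\q$ after each:
\begin{equation}\label{eq:power}
\q\leftarrow\q-\frac1{2L}\Query\Big(
\frac{\nabla f(\w+r_0\q;\cdot)-\nabla f(\w;\cdot)}{r_0},\,L,\,\sigma_2\Big).
\end{equation}
It \emph{accepts} the final $\q$ if
\begin{equation}\label{eq:test}
\Query\Big(\frac{f(\w+r\q;\cdot)+f(\w-r\q;\cdot)-2f(\w;\cdot)}{r^2},
\,L,\,\sigma_3\Big)\le-\frac\lambda2 .
\end{equation}

To track the gradient, the workers keep checkpoints
$\mathbf c_0,\dots,\mathbf c_J$ and estimates $\mathbf v_i$ of
$\nabla F(\mathbf c_i)$. Checkpoint $i$ is renewed when its \emph{distance} to
the model exceeds $R_i$; the length of the path travelled plays no role.
Algorithm~\ref{alg} gives the whole method. Starting vectors and signs come
from public randomness, so all workers follow the same trajectory.

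\begin{algorithm}[t]
\caption{A(DP)$^2$NC (logical view)}\label{alg}
\begin{algorithmic}[1]
\For{attempt $=1,\dots,\Lambda$}
\State $\w\gets\w^0$; $\mathit{credit}\gets0$; $\mathit{load}\gets G^2$;
$\mathbf v\gets\Query(\nabla f(\w;\cdot),G,\sigma_1)$
\State $(\mathbf c_i,\mathbf v_i)\gets(\w,\mathbf v)$ for $0\le i\le J$
\While{$\mathit{credit}\le4\Delta$}
\If{$\|\w-\mathbf c_i\|>R_i$ for some $i$}\Comment{refresh at level $i$}
\State Take the largest such $i$;
$\mathit{load}\gets\mathit{load}+(2LR_i)^2$
\State \textbf{if} $\mathit{load}>W$ \textbf{then} abandon this attempt
\State $\mathbf v\gets\begin{cases}
\Query(\nabla f(\w;\cdot),G,\sigma_1),&i=J,\\
\mathbf v_{i+1}+\Query(\nabla f(\w;\cdot)-\nabla f(\mathbf c_{i+1};\cdot),
2LR_i,\sigma_1),&i<J\end{cases}$
\State $(\mathbf c_l,\mathbf v_l)\gets(\w,\mathbf v)$ for all $l\le i$
\EndIf
\If{$\|\mathbf v_0\|>3\alpha/4$}\Comment{gradient step}
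\State $\w\gets\w-\frac{\alpha}{2L}\mathbf v_0/\|\mathbf v_0\|$;
$\mathit{credit}\gets\mathit{credit}+\alpha^2/(8L)$
\Else\Comment{curvature step}
\State Run $\Lambda$ trials at $\w$; \textbf{if} none accepts \textbf{then
return} $\w$
\State $\w\gets\w\pm r\q$, with the first accepted $\q$ and a fresh uniform
sign
\State $\mathit{credit}\gets\mathit{credit}+\lambda r^2/8$
\EndIf
\EndWhile
\EndFor
\State \textbf{return} $\w^0$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We state the utility bound in terms of total cost, convert cost into privacy,
and then give the lower bound. The proofs of the theorems are in the
appendices.

\subsection{Utility Guarantee}
\begin{assum}[Losses]\label{assum:loss}
Every $f(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, and
$F(\w^0)-\inf F\le\Delta$.
\end{assum}

\begin{assum}[Asynchronous updates]\label{assum:async}
In iteration $t$, worker $k^t$ finishes a minibatch, and the links in the
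support of a doubly stochastic matrix $\bA_t$ are used. The pairs
$(k^t,\bA_t)$ are i.i.d., $\Pr[k^t=k]=p_k$, and
$\lambda_2(\E[\bA_t^\top\bA_t])\le\rho<1$. No computation is more than $\tau$
iterations stale.
\end{assum}

These conditions follow \cite{xu}, without its two variance bounds.
Assumption~\ref{assum:async} is used only to count iterations.

\begin{theorem}\label{the:utility}
Let Assumption~\ref{assum:loss} hold, and take any schedule under which all
queries finish. With probability at least $1-\beta$, the output $\hat\w$ of
Algorithm~\ref{alg} has both of the following properties:
\begin{itemize}
\item[(i)] $\|\nabla F(\hat\w)\|\le\alpha$;
\item[(ii)] if $F$ has an $M$-Lipschitz Hessian on the ball of radius $r$
around $\hat\w$, then $\nabla^2F(\hat\w)\succeq-\lambda\bI$.
\end{itemize}
Whatever answers the queries return, their total cost is at most
$C\Lambda^6d\,\Gamma$, and their number is at most
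\[
\bar Q=C\Lambda^4\Big(\frac{\Delta L}{\alpha^2}+\frac L\lambda
+\frac{\Delta LM^2}{\lambda^4}\Big).
\]
\end{theorem}

No term of $\Gamma$ contains both tolerances, so each can be minimized without
affecting the other.

\begin{prop}\label{prop:time}
Under Assumptions~\ref{assum:loss} and~\ref{assum:async}, the number $T$ of
iterations satisfies
\[
\E T\le C\bar Q\Big(\tau+\frac{\log 2K}{1-\rho}
+\max_k\frac{n_k/B+\log2K}{p_k}\Big).
\]
\end{prop}

Each query waits for a pass over every local dataset, and a message may carry
up to $K$ vectors. Our improvement over \cite{xu} is in the accuracy available
at a given privacy level. We do not claim a saving in computation or
communication.

\subsection{Privacy Guarantee}
Call a coalition \emph{$\varphi$-admissible} if every connected component left
after deleting it has at least $\varphi K$ workers. An outside observer has
$\varphi=1$. A minority that does not disconnect the graph has $\varphi=1/2$,
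and every coalition has $\varphi=1/K$. From now on,
\[
a:=\frac{\sqrt{d\log(1/\delta)/\varphi}}{N\epsilon}.
\]

\begin{theorem}[Privacy Guarantee]\label{the:privacy}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let all losses be
$G$-Lipschitz with $L$-Lipschitz gradients. If the cost bound in
Theorem~\ref{the:utility} is at most $d/(64a^2)$, then Algorithm~\ref{alg} is
$(\epsilon,\delta)$-DP against every $\varphi$-admissible coalition. This
remains true if the coalition controls the schedule and sends arbitrary
messages.
\end{theorem}

\begin{remark}
The guarantee covers all intermediate models jointly. In \cite{xu}, the factor
$K$ in $N$ comes from treating the choice of the active worker as secret
subsampling. Here it comes from the masks, so the schedule may be public.
\end{remark}

\begin{prop}[Utility Guarantee]\label{prop:pay}
Suppose $a\le1/2$, and let $\tilde a=Ca\log^3(d/a)$ with $C$ large enough. Set
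\[
\alpha=(\Delta LG)^{1/3}\tilde a^{2/3}+G\tilde a,\qquad
\lambda=(\Delta L^2M^2)^{1/5}\tilde a^{2/5}+L\tilde a,\qquad\beta=a^2,
\]
and suppose that $\alpha\le G$ and $\lambda\le L$. Under
Assumption~\ref{assum:loss}, Algorithm~\ref{alg} is private as in
Theorem~\ref{the:privacy} and satisfies
$\E\|\nabla F(\hat\w)\|^2\le2\alpha^2$. If $\nabla^2F$ is $M$-Lipschitz, then
with probability at least $1-a^2$,
\[
\|\nabla F(\hat\w)\|\le\alpha\qquad\text{and}\qquad
\nabla^2F(\hat\w)\succeq-\lambda\bI .
\]
\end{prop}
\begin{proof}
Each term of $\Gamma$ is at most $\tilde a^{-2}$. Thus
$\Lambda=O(\log(d/a))$, and the cost is
$O(d\log^6(d/a)/\tilde a^2)\le d/(64a^2)$. Apply Theorems~\ref{the:utility}
and~\ref{the:privacy}. The failure event contributes at most
$a^2G^2\le\alpha^2$ to the expectation.
\end{proof}

\subsection{Optimality}
Consider a central algorithm that holds $N$ equally weighted records. It
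adaptively chooses points of $\R^d$, and at each it receives the exact value
and gradient of every record's loss. It may compute without restriction. We say
that it has \emph{$Q$ private iterates} if it chooses at most $Q$ points,
counting its output, and the list of these points is $(\epsilon,\delta)$-DP.
This class contains every decentralized method whose evaluated models are
jointly private, including Algorithm~\ref{alg} with uniform weights and equal
dataset sizes.

\begin{theorem}\label{the:lower}
Let $\epsilon\le1$ and $\delta\le1/(100N)$. Put $a_0=\sqrt d/(N\epsilon)$ and
$\Lambda_0=\log(3QNd)$, and suppose that $a_0\le1$ and
$d\ge C\Lambda_0^2(N\epsilon)^{3/4}$. Take any algorithm with $Q$ private
iterates on the class of $1$-Lipschitz losses with $1$-Lipschitz gradients.
There is a dataset in this class such that $F(0)-\inf F\le1$, the Hessian of
$F$ is $1$-Lipschitz, and with probability at least $1/2$ the output satisfies
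\[
\|\nabla F(\hat\w)\|\ge c\,a_0^{1/5}\Lambda_0^{-2}\qquad\text{or}\qquad
\lambda_{\min}(\nabla^2F(\hat\w))\le-c\,a_0^{2/5}\Lambda_0^{-2}.
\]
\end{theorem}

For constant $G,L,M,\Delta,\varphi$ and polynomial $Q$ and $1/\delta$, the
curvature in Proposition~\ref{prop:pay} is therefore optimal in this class, up
to logarithmic factors.

The hard objective has a chain of about $\lambda^{-3}$ hidden directions. A
chain alone is not enough for our argument, because a long step that is only
weakly correlated with the next direction advances it. We therefore place a
random landscape in front of each link. The next direction is revealed only at
low points of that landscape. Any such point that the algorithm finds is
correlated with the noise in the individual records, and these correlations add
up along the chain.

\section{Conclusion}
Private decentralized learning can reach gradient norm $\tilde O(a^{2/3})$ and
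negative curvature $\tilde O(a^{2/5})$ together, and in high dimension the
second exponent is optimal for algorithms with polynomially many private
iterates. The lower bound leaves two cases open. It does not cover algorithms
that protect only their output. It also does not cover the smaller class in
which every record's Hessian is $O(1)$-Lipschitz. Our upper bound applies in
both cases.

\section*{Broader Impact Statement}
This work is theoretical and reports no experiments. The privacy proof assumes
exact Gaussian sampling, secret pairwise masks, and no leakage through
computation times. A deployment would have to secure each of these. The utility
bound assumes that the workers follow the protocol.

{\small
\begin{thebibliography}{99}
\bibitem{adler} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}.
Springer, 2007.
\bibitem{natasha} Z.~Allen-Zhu. Natasha 2: Faster non-convex optimization than
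SGD. In \emph{NeurIPS}, 2018.
\bibitem{decor} Y.~Allouah, A.~Koloskova, A.~El Firdoussi, M.~Jaggi, and
R.~Guerraoui. The privacy power of correlated noise in decentralized learning.
In \emph{ICML}, 2024.
\bibitem{agz} G.~Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction
to Random Matrices}. Cambridge University Press, 2010.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, A.~Sekhari, and
K.~Sridharan. Second-order information in non-convex stochastic optimization:
Power and limitations. In \emph{COLT}, 2020.
\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart,
and E.~Ullah. Faster rates of convergence to stationary points in
differentially private optimization. In \emph{ICML}, 2023.
\bibitem{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the
price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds
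for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{dwork} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation. In
\emph{EUROCRYPT}, 2006.
\bibitem{trace} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem{even} M.~Even, A.~Koloskova, and L.~Massouli\'e. Asynchronous SGD on
graphs: A unified framework for asynchronous decentralized and federated
optimization. arXiv:2311.00465, 2023.
\bibitem{fz} V.~Feldman and T.~Zrnic. Individual privacy accounting via a
R\'enyi filter. In \emph{NeurIPS}, 2021.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal
non-convex optimization via stochastic path-integrated differential estimator.
In \emph{NeurIPS}, 2018.
\bibitem{hardt} M.~Hardt and E.~Price. The noisy power method: A meta algorithm
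with applications. In \emph{NeurIPS}, 2014.
\bibitem{jain} P.~Jain, C.~Jin, S.~Kakade, P.~Netrapalli, and A.~Sidford.
Streaming PCA: Matching matrix Bernstein and near-optimal finite sample
guarantees for Oja's algorithm. In \emph{COLT}, 2016.
\bibitem{lian} X.~Lian, W.~Zhang, C.~Zhang, and J.~Liu. Asynchronous
decentralized parallel stochastic gradient descent. In \emph{ICML}, 2018.
\bibitem{liu} D.~Liu, A.~Ganesh, S.~Oh, and A.~Thakurta. Private (stochastic)
non-convex optimization revisited: Second-order stationary points and excess
risks. In \emph{NeurIPS}, 2023.
\bibitem{lowy} A.~Lowy, J.~Ullman, and S.~Wright. How to make the gradients
small privately: Improved rates for differentially private non-convex
optimization. arXiv:2402.11173, 2024.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. In \emph{CSF},
2017.
\bibitem{murata} T.~Murata and T.~Suzuki. DIFF2: Differential private
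optimization via gradient differences for nonconvex distributed learning.
arXiv:2302.03884, 2023.
\bibitem{gopa} C.~Sabater, A.~Bellet, and J.~Ramon. An accurate, scalable and
verifiable protocol for federated differentially private averaging.
arXiv:2006.07218, 2020.
\bibitem{subag} E.~Subag. Following the ground states of full-RSB spherical
spin glasses. \emph{Communications on Pure and Applied Mathematics}, 2021.
\bibitem{tran} H.~Tran and A.~Cutkosky. Momentum aggregation for private
non-convex ERM. arXiv:2210.06328, 2022.
\bibitem{difei} D.~Xu, Y.~Tao, M.~Ding, C.~Fan, and D.~Wang. Finding
differentially private second order stationary points in stochastic minimax
optimization. arXiv:2602.01339, 2026.
\bibitem{xu} J.~Xu, W.~Zhang, and F.~Wang. A(DP)$^2$SGD: Asynchronous
decentralized parallel stochastic gradient descent with differential privacy.
arXiv:2008.09246, 2020.
\bibitem{zhu} Z.~Zhu, Y.~Huang, X.~Wang, and J.~Xu. PrivSGP-VR: Differentially
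private variance-reduced stochastic gradient push with tight utility bounds.
arXiv:2405.02638, 2024.
\end{thebibliography}}

\appendix
\section{Proofs of Theorem~\ref{the:utility} and Proposition~\ref{prop:time}}
\begin{proof}[Proof of Theorem~\ref{the:utility}]
\emph{Cost.} Smoothness gives $\|h\|\le L$ in \eqref{eq:power} and
\eqref{eq:test}. In a refresh at level $i<J$, maximality of $i$ gives
$\|\w-\mathbf c_{i+1}\|\le2R_i$. So every query satisfies its declared bound
$s$, whatever the earlier answers were. Note that $G/L\le R_J<2G/L$.

The limit on credit allows at most $1+32\Delta L/\alpha^2$ gradient steps and
$1+128\Delta M^2/\lambda^3$ rounds of trials per attempt. This gives the bound
$\bar Q$. The queries with noise $\sigma_1$ cost at most
$W/\sigma_1^2\le C\Lambda^4d\Gamma$ per attempt. One trial costs
\[
100dm^2+16\Lambda L^2/\lambda^2\le C\Lambda^4dL^2/\lambda^2 .
\]
Summing over trials and attempts gives $C\Lambda^6d\Gamma$.

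\emph{A noise event.} There are at most $C\Lambda^2\Gamma$ queries with noise
$\sigma_1$ or $\sigma_3$. Draw their aggregate noises in advance. By Gaussian
tail bounds, with probability at least
$1-C\Lambda^2\Gamma e^{-\Lambda/2}\ge1-\beta/3$, all noises of the first kind
have norm at most $2\sigma_1\sqrt{d\Lambda}=\alpha/(8\Lambda)$, and all noises
of the second kind have size at most $\lambda/4$. Fix noises with this
property. The signs, the starting vectors and the noises in \eqref{eq:power}
keep their original laws.

By induction, $\mathbf v_i-\nabla F(\mathbf c_i)$ is a sum of at most
$J-i+1\le\Lambda$ noise vectors. Whenever $\mathbf v_0$ is used, we therefore
have
\begin{equation}\label{eq:err}
\|\mathbf v_0-\nabla F(\w)\|\le\alpha/8+LR_0=\alpha/4 .
\end{equation}

\emph{Correctness of a returned point.} By \eqref{eq:err}, a point returned
from inside the loop satisfies (i). By Lemma~\ref{lem:trial} below, a round of
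trials at a point violating (ii) accepts nothing with probability at most
$2^{-\Lambda}$. Over all rounds this has probability at most
$C\Lambda\Gamma2^{-\Lambda}\le\beta/3$.

It remains to show that each attempt, given the earlier ones, returns with
probability at least $1/2$. All attempts then fail with probability at most
$2^{-\Lambda}\le\beta/3$. We analyze an attempt with the test on the load
removed, and we bound the probabilities that its credit exceeds $4\Delta$ and
that its load exceeds $W$.

\emph{Credit.} By \eqref{eq:err}, a gradient step decreases $F$ by at least
\[
\frac{\alpha}{2L}\cdot\frac\alpha2-\frac L2\Big(\frac{\alpha}{2L}\Big)^2
=\frac{\alpha^2}{8L}.
\]
An accepted direction satisfies
$F(\w+r\q)+F(\w-r\q)-2F(\w)\le-\lambda r^2/4$. A curvature step thus decreases
$F$ by at least $\lambda r^2/8$ on average over its sign. So
$F(\w)+\mathit{credit}$ is a supermartingale with a bounded number of steps,
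and the final credit has mean at most $\Delta$. It exceeds $4\Delta$ with
probability at most $1/4$. Moreover, the total length $P$ of the gradient steps
and the number $n_c$ of curvature steps satisfy
\[
\E P\le4\Delta/\alpha,\qquad\E n_c\le8\Delta/(\lambda r^2).
\]

\emph{Load.} Fix $i$, and cut the trajectory into intervals at the times when
$\mathbf c_i$ is set. Let $\mathbf m_I$ be the sum of the curvature steps in
interval $I$. Whether two steps lie in the same interval is determined before
the sign of the later one is drawn. The cross terms therefore vanish, and
\[
\E\sum_I\|\mathbf m_I\|^2=r^2\,\E n_c .
\]
An interval that ends with a refresh at level $i$ has displacement greater than
$R_i$. Either its gradient steps have total length at least $R_i/2$, or
$\|\mathbf m_I\|\ge R_i/2$. In the second case it contains a curvature step.
The expected number of refreshes at level $i$ is thus at most
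\[
\frac{2\,\E P}{R_i}+\min\Big\{1,\frac{4r^2}{R_i^2}\Big\}\E n_c .
\]
Multiply by $4L^2R_i^2$ and sum, using $\sum_iR_i\le4G/L$:
\[
\E[\mathit{load}]\le G^2+\frac{128\Delta LG}{\alpha}
+128\Lambda\Delta\,\frac{\min\{G,Lr\}^2}{\lambda r^2}.
\]
If $\lambda r\ge\alpha$, the last fraction is at most
$GL/(\lambda r)\le GL/\alpha$. Otherwise it is at most
$L^2/\lambda\le\alpha^2L^2/(\lambda^3r^2)=4\alpha^2L^2M^2/\lambda^5$. Hence
$\E[\mathit{load}]\le512\Lambda\alpha^2\Gamma=W/4$, and the load exceeds $W$
with probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Suppose that all workers know the previous answer. Stale computations end
within $\tau$ iterations. By Chernoff's inequality and a union bound, a further
window of $C\max_k(n_k/B+\log2K)/p_k$ iterations activates each worker $k$ at
least $\lceil n_k/B\rceil$ times with probability at least $1/2$.

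For the relay, let $\bP$ be the product of $t$ consecutive matrices $\bA$.
Assumption~\ref{assum:async} gives
$\E\|\bP\mathbf e_k-\mathbf 1/K\|^2\le\rho^t$. So all entries of $\bP$ are
positive with probability at least $1-K^3\rho^t$. On that event every ordered
pair of workers is joined by a path that respects time, and all masked values
are delivered. Take $t=\lceil\log(2K^3)/(1-\rho)\rceil$. Each of the two kinds
of window is then needed at most twice per query in expectation.
\end{proof}

\section{Proof of Lemma~\ref{lem:trial}}
\begin{lemma}\label{lem:trial}
Suppose that $\nabla^2F$ is $M$-Lipschitz on the ball of radius $r$ around
$\w$, and that $\lambda_{\min}(\nabla^2F(\w))<-\lambda$. With probability at
least $1/2$, the final vector of a trial at $\w$ satisfies
\[
F(\w+r\q)+F(\w-r\q)-2F(\w)\le-\tfrac34\lambda r^2 .
\]
\end{lemma}
\begin{proof}
Let $\bH=\nabla^2F(\w)$. Since $r_0\le r$, the mean of the query in
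\eqref{eq:power} is within $Mr_0/2$ of $\bH\q$. Replacing that mean by $\bH\q$
in all $m$ updates changes the law of the trial by KL divergence at most
$mM^2r_0^2/(8\sigma_2^2)=1/800$. By Pinsker's inequality, the change in total
variation is at most $1/40$. We make this replacement.

Put $\bA=\bI-\bH/(2L)$, whose eigenvalues lie in $[1/2,3/2]$, and
$\nu=\sigma_2^2/(4L^2)=1/(400dm)$. Let $\mathbf X_t$ be independent matrices
with independent $\mathcal N(0,\nu)$ entries, and let
\[
\bP_t=(\bA+\mathbf X_t)\cdots(\bA+\mathbf X_1).
\]
The final $\q$ has the law of $\bP_m\mathbf y/\|\bP_m\mathbf y\|$, where
$\mathbf y$ is an independent standard Gaussian vector. The matrices
$\Sigma_t=\E[\bP_t\bP_t^\top]$ satisfy
$\Sigma_{t+1}=\bA\Sigma_t\bA+\nu(\tr\Sigma_t)\bI$, so
\begin{equation}\label{eq:sigma}
\Sigma_t=\bA^{2t}+\nu\sum_{j<t}(\tr\Sigma_j)\bA^{2(t-1-j)} .
\end{equation}
Write $Z_t=\tr\bA^{2t}$. Chebyshev's sum inequality gives
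$Z_jZ_{t-1-j}\le dZ_{t-1}\le4dZ_t$. Induction in \eqref{eq:sigma} now yields
$\tr\Sigma_t\le(1+8d\nu t)Z_t\le2Z_t$ for $t\le m$.

\emph{The denominator.} As $\E\bP_m=\bA^m$, we have
$\E\|\bP_m-\bA^m\|_F^2\le Z_m/50$. Thus $\|\bP_m\|_F^2\ge Z_m/4$ except with
probability $0.08$. Given $\bP_m$, the ratio
$Y=\|\bP_m\mathbf y\|^2/\|\bP_m\|_F^2$ is a convex combination of independent
$\chi_1^2$ variables. Hence
\[
\Pr[Y\le1/100]\le e^{1/2}\,\E e^{-50Y}\le\sqrt{e/101}<0.17 .
\]
So $\|\bP_m\mathbf y\|^2\ge Z_m/400$ except with probability $1/4$.

\emph{The numerator.} Let $\mathbf D=\bH-\lambda_{\min}(\bH)\bI\succeq0$ and
$e_t=\tr(\mathbf D\bA^{2t})/Z_t$. Then $e_0\le2L$. Let $b_l$ and $D_l$ be
corresponding eigenvalues of $\bA$ and $\mathbf D$, and let
$\pi_l=b_l^{2t}/Z_t$. We have
$\log(b_{\max}/b_l)\ge1-b_l/b_{\max}\ge D_l/(3L)$. For $t\ge1$ this gives
\[
\log d\ge\sum_l\pi_l\log\frac1{\pi_l}
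\ge2t\sum_l\pi_l\log\frac{b_{\max}}{b_l}\ge\frac{2te_t}{3L}.
\]
By \eqref{eq:sigma},
\[
\E\big[\mathbf y^\top\bP_m^\top\mathbf D\bP_m\mathbf y\big]
=\tr(\mathbf D\Sigma_m)
\le Z_m\Big(e_m+8d\nu\sum_{t<m}e_t\Big)
\le CZ_m\frac{L\log(2d)\log(2m)}{m}.
\]
Apply Markov's inequality with failure probability $0.1$. In the original
trial, with probability at least $1-0.25-0.1-0.025$,
\[
\q^\top\bH\q\le\lambda_{\min}(\bH)+C\frac{L\log(2d)\log(2m)}{m}
\le-\frac{11}{12}\lambda ,
\]
where the last step holds when $C_0$ is large. Finally, the second difference
divided by $r^2$ is within $Mr/3=\lambda/6$ of $\q^\top\bH\q$.
\end{proof}

\section{Proof of Theorem~\ref{the:privacy}}
\begin{proof}
Let the replaced record belong to worker $v\notin\mathcal U$, and let $S$ be
the component of $v$ after $\mathcal U$ is deleted. Give the coalition the
following in advance, for all queries: the public randomness, the data of the
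workers other than $v$, every $\zeta$ that does not belong to a node or an edge
inside $S$, and $\mathbf n_k$ for $k\in S\setminus\{v\}$. Its view is then a
post-processing of this information and the masked values sent by $v$.

We first bound the conditional variance of one coordinate of $\mathbf n_v$.
Shift $\zeta_k$ by $\sqrt K/|S|$ for each $k\in S$, which raises each such
$\mathbf n_k$ by $1/|S|$. Move these increments to $v$ along a spanning tree of
$S$ by shifting the edge variables, each by at most $1/\sqrt K$. The combined
shift preserves everything revealed and raises $\mathbf n_v$ by one. Its
squared norm is at most $K/|S|+1\le2/\varphi$. The conditional variance of a
linear form in standard Gaussians is the squared norm of its restriction to the
kernel of the revealed forms. It is therefore at least $\varphi/2$. The
conditional mean is known, and different coordinates and queries remain
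independent.

Fix the history before the $t$-th value sent by $v$. Replacing the record
changes the mean of that value by at most $2s_tp_v/n_v\le2s_t/N$. Let $\mu_t$
be the norm of this change divided by the conditional standard deviation. The
cost bound holds for every sequence of answers, so on every history
\[
\sum_t\mu_t^2\le\frac{8}{\varphi N^2}\sum_t\frac{s_t^2}{\sigma_t^2}
\le\frac{\epsilon^2}{8\log(1/\delta)}=:\mu^2 .
\]
We finish with the filter argument of \cite{fz}. Let $\mathcal L_t$ be the
likelihood ratio of the first $t$ values under the two datasets. For
$\gamma>1$, the process
\[
\mathcal L_t^\gamma\exp\Big(-\frac{\gamma(\gamma-1)}2\sum_{j\le t}\mu_j^2\Big)
\]
is a martingale under the second dataset. The R\'enyi divergence of order
$\gamma$ is thus at most $\gamma\mu^2/2$. By \cite[Proposition~3]{mironov},
this implies $(\gamma\mu^2/2+\log(1/\delta)/(\gamma-1),\delta)$-DP. The best
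$\gamma$ gives $\mu^2/2+\mu\sqrt{2\log(1/\delta)}\le\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{the:lower}}
The notation of this appendix is independent of the algorithm's parameters. We
use $n=\lfloor N/b\rfloor$ losses, each repeated $b=\lfloor1/\epsilon\rfloor$
times, and fill the remaining records with the zero loss. Then
$N\epsilon/2\le n\le2N\epsilon$ and $1/2\le nb/N\le1$. For a small absolute
constant $c_1$, set
\[
D=\lfloor d/2\rfloor,\qquad
\ell=\Big(\frac{c_1D}{\Lambda_0n^2}\Big)^{1/5}\le1,\qquad
H=\lfloor\ell^{-3}\rfloor .
\]
Given any absolute constant $C_1$, a large enough constant in the hypothesis on
$d$ ensures
\begin{equation}\label{eq:sizes}
D\ge C_1\Lambda_0^2H,\qquad C_1\Lambda_0\le n\ell^2\le D/(C_1\Lambda_0).
\end{equation}
The first inequality follows by substituting for $\ell$. For the others, note
that $N\epsilon\ge\sqrt d$ makes $d$ at least a large multiple of
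$\Lambda_0^{16/5}$. Then use $n\ell^2=\sqrt{c_1D/(\Lambda_0\ell)}$ and
$1\le1/\ell\le2H$.

\subsection{Random landscapes}
A \emph{standard field} is the smooth centered Gaussian field on $\R^D$ with
covariance $D^{-1}\exp(-\|y-y'\|^2/2)$.

\begin{lemma}\label{lem:field}
Let $\kappa=C\sqrt{\Lambda_0}$ with $C$ large. With probability at least
$1-Ce^{-cD}$, a standard field $E$ has these properties at every
$\|y\|\le\sqrt D$:
\begin{itemize}
\item[(a)] $E$ and its derivatives of order at most three have operator norm at
most $\kappa$;
\item[(b)] if $E(y)>-1/2$, then $\nabla^2E(y)$ has at least two eigenvalues
that are at most $-1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j\le3$, consider the process $\partial_v^jE(y)$ indexed by $y$ and a unit
vector $v$. Its variance is at most $C/D$, and its canonical metric is at most
$C(\|y-y'\|+\|v-v'\|)/\sqrt D$. Its covering number at radius $t/\sqrt D$ is at
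most $(C\sqrt D/t)^{2D}$. Dudley's entropy bound gives expected supremum at
most $C\sqrt{\log D}$. By the Borell--TIS inequality, the supremum exceeds its
mean by one with probability at most $e^{-cD}$; see \cite{adler} for both
results. This proves (a), since a symmetric tensor attains its operator norm on
the diagonal.

Let $\mathbf G(y)=\nabla^2E(y)+E(y)\bI$. Differentiating the covariance gives
$\E[\mathbf G_{ij}\mathbf G_{kl}]
=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/D$. So $\mathbf G(y)$ is a GOE
matrix, whose empirical spectrum converges to the semicircle law on
$[-2,2]$~\cite{agz}. Take $h(t)=\min\{1,(-3/2-t)_+\}$. For large $D$, the
variable $\tr h(\mathbf G(y))$ has mean at least $cD$. By the
Hoffman--Wielandt inequality, it is an $O(1)$-Lipschitz function of the
underlying standard Gaussians. It therefore exceeds one except with probability
$e^{-cD^2}$, and when it does, two eigenvalues lie below $-3/2$.

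Take a union bound over a $1/(4\kappa)$-net of the ball, which has
$e^{O(D\log D)}$ points. Under (a), $\mathbf G$ is $2\kappa$-Lipschitz in
operator norm. It thus has two eigenvalues at most $-1$ throughout the ball,
which gives (b).
\end{proof}

\subsection{The hard dataset}
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and
$0$ on $[1,\infty)$. Put $\theta(t)=\chi(3-|t|)^2$ and $g(t)=\chi(4t+2)$. Thus
$\theta$ is $0$ for $|t|\le2$ and $1$ for $|t|\ge3$, while $g$ is $1$ for
$t\le-1/2$ and $0$ for $t\ge-1/4$. Also fix smooth compactly supported
functions $\psi_1,\psi_2$ such that
\begin{gather*}
\psi_1=0\text{ on }[-1,1],\qquad\psi_1''\ge0\text{ on }[-3,3],\qquad
\psi_1''(t)\ge1\text{ for }2\le|t|\le3,\\
\psi_2\ge0,\qquad\psi_2(t)=t^2\text{ on }[-2,2].
\end{gather*}

Write $w=(x,y)\in\R^{d-D}\times\R^D$. Draw a uniformly random orthonormal frame
$u_1,\dots,u_H$ in $\R^{d-D}$, and put $z_j=\langle u_j,x\rangle$ and $z_0=3$.
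For $0\le j<H$ and $i\in[n]$, draw independent standard fields $E_j$ and
$W_{ij}$, and let
\[
Z_{ij}=E_j+W_{ij}/\ell,\qquad\bar Z_j=\frac1n\sum_iZ_{ij},\qquad
\omega_j(x)=\theta(z_j)\,\chi\Big(\sum_{l>j}\theta(z_l)\Big).
\]
For a family of fields $Z=(Z_j)_j$, define
\begin{align*}
\Psi_Z(w)&=-C_2\kappa\sum_{j=1}^H\psi_1(z_j)
+\sum_{j=0}^{H-1}\omega_j(x)\big[Z_j(y)-g(E_j(y))\,\psi_2(z_{j+1})\big],\\
\Phi_Z(w)&=\chi\Big(\frac{\|w\|}{R}-1\Big)\Psi_Z(w)
+\frac{R^2}{8}\sqrt{1+\frac{\|w\|^2}{R^2}},\qquad R=C_3\kappa\sqrt H .
\end{align*}
With $Z_i=(Z_{ij})_j$, the $i$-th loss and the objective are
\begin{equation}\label{eq:scale}
f_i(\w)=\frac{\ell^3}{C_4\kappa^3}\Phi_{Z_i}(\w/\ell),\qquad
F(\w)=\frac{nb}{N}\cdot\frac{\ell^3}{C_4\kappa^3}\Phi_{\bar Z}(\w/\ell).
\end{equation}
The absolute constants $C_2,C_3,C_4$ are chosen large, in this order, and $C_1$
is chosen last. By \eqref{eq:sizes}, $2R\le\sqrt D$.

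Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:field}
hold for all $E_j$, all $W_{ij}$ and all $n^{-1/2}\sum_iW_{ij}$. Then
$\Pr[\mathcal G]\ge0.9$. On $\mathcal G$, the field $\bar Z_j-E_j$ and its
first three derivatives are bounded on the ball of radius $\sqrt D$ by
$\kappa/(\ell\sqrt n)\le1/8$.

\begin{lemma}\label{lem:hard}
On $\mathcal G$, the dataset has all the regularity properties required in
Theorem~\ref{the:lower}. Moreover, $\|\nabla\Phi_{\bar Z}(w)\|\ge\sqrt H$ if
$\|w\|\ge R$, and $\lambda_{\min}(\nabla^2\Phi_{\bar Z}(w))\le-1/4$ if
$\|w\|<R$ and $|z_H|\le3$.
\end{lemma}
\begin{proof}
\emph{Regularity.} We claim that
\begin{equation}\label{eq:weights}
\sum_j|\partial_v^t\omega_j|\le C\qquad
\text{for unit vectors $v$ and $0\le t\le3$.}
\end{equation}
Only indices in $I=\{j:\sum_{l>j}\theta(z_l)<1\}$ contribute. This set is a
final segment of $\{0,\dots,H\}$, and $\sum_{j\in I}\theta(z_j)\le2$. Put
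$v_j=\langle u_j,v\rangle$, so that $\sum_jv_j^2\le1$. Since
$|\theta'|\le C\sqrt\theta$, Cauchy--Schwarz gives
$\sum_{j\in I}|\partial_v\theta(z_j)|\le C$. For $t=2,3$ we have
$\sum_j|\partial_v^t\theta(z_j)|\le C\sum_j|v_j|^t\le C$. These bounds also
control the derivatives of $\sum_{l>j}\theta(z_l)$ for $j\in I$. The product
and chain rules give \eqref{eq:weights}.

On $\|w\|\le2R$, it follows that $\Psi_{\bar Z}$ and its first three
derivatives are bounded by $C\kappa H$, $C\kappa\sqrt H$, $C\kappa^2$ and
$C\kappa^3$, respectively. As $R\ge\sqrt H$, the same bounds hold everywhere
after multiplication by the cutoff, with constants independent of $C_3$.
Passing from $\bar Z$ to $Z_i$ adds at most $C\kappa/\ell$ to each bound. The
last term of $\Phi$ is minimized at $0$. Its gradient has norm at most $R/8$,
its Hessian lies between $0$ and $\bI/8$, and its third derivative is bounded.

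Since $H\le\ell^{-3}$, \eqref{eq:scale} now shows for large $C_4$ that each
$f_i$ is $1$-Lipschitz with $1$-Lipschitz gradient, that $\nabla^2F$ is
$1$-Lipschitz, and that $F(0)-\inf F\le1$.

\emph{Large $w$.} For $\|w\|\ge R$, the last term of $\Phi$ has gradient norm
at least $R/12$. So
$\|\nabla\Phi_{\bar Z}\|\ge R/12-C\kappa\sqrt H\ge\sqrt H$ for large $C_3$.

\emph{Negative curvature.} Let $\|w\|<R$ and $|z_H|\le3$. Suppose first that
$2\le|z_j|\le3$ for some $j\ge1$. By \eqref{eq:weights}, the second derivative
along $u_j$ is at most $-C_2\kappa+C\kappa+1/8$, with $C$ independent of
$C_2$. This is at most $-1$ for large $C_2$.

Otherwise, let $j<H$ be the last index with $\theta(z_j)=1$. Near $w$ we have
$\omega_j=1$, all other weights vanish, and $|z_{j+1}|<2$. If
$E_j(y)\le-1/2$, the second derivative along $u_{j+1}$ is at most $-2+1/8$. If
$E_j(y)>-1/2$, Lemma~\ref{lem:field}(b) provides a unit vector $v\in\R^D$ with
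$v\perp\nabla E_j(y)$ and $\partial_v^2E_j(y)\le-1/2$. Since $g'\le0$ and
$\psi_2\ge0$,
\[
\partial_v^2\Phi_{\bar Z}
\le\big(1-g'(E_j(y))\psi_2(z_{j+1})\big)\partial_v^2E_j(y)+\tfrac18+\tfrac18
\le-\tfrac14 .\qedhere
\]
\end{proof}

\subsection{Tracing the iterates}
Run the algorithm on this random dataset, first replacing by zero any loss that
is outside the allowed class. No loss is replaced on $\mathcal G$. Divide the
chosen points by $\ell$, and call a point \emph{inner} if $\|w\|\le2R$. The
answers at other points are deterministic on $\mathcal G$. Let $y_j$ be the
$y$-part of the first inner point with $E_j(y)\le-1/4$, if there is one. Put
\[
V_j=E_j-\ell\sum_iW_{ij}.
\]

\begin{lemma}\label{lem:hybrid}
The probability that $\mathcal G$ holds and one of the following statements
fails, for some $j<H$, is at most $0.1$.
\begin{itemize}
\item[(a)] If an inner point has $|z_{j+1}|\ge1$, then $y_j$ exists.
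\item[(b)] If $j\ge1$ and $y_j$ exists, then an inner point has $|z_j|\ge1$.
\item[(c)] If $y_j$ exists, then $|V_j(y_j)|\le1/8$.
\end{itemize}
\end{lemma}
\begin{proof}
For each statement we run the algorithm with the same coins on modified losses,
without replacing any by zero, and stop it after $Q$ points.

(a) Set $z_{j+1}$ to $0$ in the formula. This leaves the answers unchanged at
inner points with $|z_{j+1}|<1$ and $E_j(y)>-1/4$. So if (a) fails, the
modified run also contains an inner point with $|z_{j+1}|\ge1$. Given the other
frame vectors, that run is independent of $u_{j+1}$, which is a uniform unit
vector in a space of dimension at least $D/2$. The probability is at most
$2Q\exp(-D/(16R^2))$.

(b) Delete the summand containing $\omega_j$. This leaves the answers unchanged
where $|z_j|<1$. So if (b) fails, the modified run contains a point with
$E_j(y)\le-1/4$. That run is independent of $E_j$, so the probability is at
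most $Qe^{-D/32}$.

(c) Replace $g(E_j(y))$ by $0$. The two runs agree up to and including the
choice of $y_j$. The modified losses depend on $E_j$ and $(W_{ij})_i$ only
through $(Z_{ij})_i$. The field $V_j$ is jointly Gaussian with these fields and
uncorrelated with each of them, so it is independent of the modified run. Its
variance at each point is $(1+n\ell^2)/D$. The probability of failure is at
most $2Q\exp(-D/(128(1+n\ell^2)))$.

By \eqref{eq:sizes}, these $3H$ bounds sum to at most $0.1$ when $C_1$ is
large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
Say that the algorithm \emph{succeeds} if its output satisfies neither
alternative in the theorem. On $\mathcal G$, the two bounds of
Lemma~\ref{lem:hard} become, after the scaling \eqref{eq:scale}, a gradient
norm of at least $c\ell^{1/2}/\kappa^3\ge ca_0^{1/5}\Lambda_0^{-2}$ and an
eigenvalue of at most $-c\ell/\kappa^3\le-ca_0^{2/5}\Lambda_0^{-2}$. A
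successful output is therefore an inner point with $|z_H|>3$.

Suppose that the statements of Lemma~\ref{lem:hybrid} also hold. Backward
induction with (a) and (b) shows that all of $y_0,\dots,y_{H-1}$ exist. By (c),
$\ell\sum_iW_{ij}(y_j)=E_j(y_j)-V_j(y_j)\le-1/8$. Define the scores
$X_i=-\sum_jW_{ij}(y_j)$, where in general the sum runs over those $y_j$ that
exist. We have shown that
\begin{equation}\label{eq:large}
\sum_{i=1}^nX_i\ge\frac{H}{8\ell}.
\end{equation}

Privacy makes \eqref{eq:large} unlikely. Fix $i$, and condition on the frame,
all $E_j$, and the fields $W_{i'j}$ with $i'\ne i$. The $y_j$ are then
functions of the list of chosen points. Rebuild the $i$-th loss from an
independent copy of $(W_{ij})_j$, but compute the score with the original
fields. Given the resulting list, this score is a centered Gaussian with
variance at most $H/D$. It exceeds $t=\sqrt{2H\log(100n)/D}$ with probability
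at most $1/(100n)$.

The two datasets differ in $b$ records, so group privacy compares the two lists
with parameters $(1,eb\delta)$. Hence
$\Pr[X_i>t]\le e/(100n)+eb\delta$. A union bound gives $\sum_iX_i\le nt$ except
with probability $e/100+eN\delta<0.06$. Finally, $H\ge\ell^{-3}/2$ gives
\[
\Big(\frac{8\ell nt}{H}\Big)^2\le\frac{256\,n^2\ell^5\log(100n)}{D}
=\frac{256\,c_1\log(100n)}{\Lambda_0}<1
\]
for small $c_1$. So \eqref{eq:large} has probability less than $0.06$.

The probability that $\mathcal G$ holds and the algorithm succeeds is thus at
most $0.16$. Since $\Pr[\mathcal G]\ge0.9$, some dataset in $\mathcal G$ gives
success probability below $1/2$.
\end{proof}

\end{document}
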